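# Nonnegative Christoffel–Darboux kernels and the geometry of convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slot obtained a rate in $O(1/r^2)$ for sum-of-squares hierarchies on the ball and the simplex by reweighting the Christoffel–Darboux kernel, degree by degree, until it becomes nonnegative. We ask on which convex bodies this can be done, when neither the reference measure nor a closed form of the kernel is prescribed. We show that error $O(1/r^2)$ is attainable exactly on the bases of symmetric cones, and that every other body loses a power of $r$. On the hypercube of dimension at least two, the best error over all measures is $\Theta(1/r)$. For a fixed measure with positive density, the error is $\Omega(1/r)$ on every polytope except the simplex, and on the cross-polytope of dimension at least four it does not tend to zero at all. The proofs rest on an exact mean value formula for the kernel along maximal inscribed ellipses.

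## 1. Introduction

Let $X\subseteq\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior. When $X$ is described by polynomial inequalities, Lasserre's hierarchies [13, 14] bound the minimum of a polynomial on $X$ from below and from above, using sums of squares of increasing degree. For the ball and the simplex, Slot [19] analyzes both hierarchies with one tool, a perturbed Christoffel–Darboux kernel. He proves its nonnegativity using closed forms due to Xu.

The kernel itself is defined on every body and for every measure. One may therefore ask whether the method is confined to special sets only because closed forms are scarce. We show that the obstruction is geometric.

### 1.1. Perturbed Christoffel–Darboux kernels

Let $\mu$ be a probability measure on $X$ that is not concentrated on an algebraic hypersurface. Let $H_k$ be the orthogonal complement of $\mathbb R[x]_{k-1}$ in $\mathbb R[x]_k\subseteq L^2(\mu)$, and let $\mathrm C^{(k)}$ be its reproducing kernel. For $r\ge1$, consider
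$$K(x,y)=\sum_{k=0}^r\lambda_k\,\mathrm C^{(k)}(x,y),\qquad \mathbf Kf(x)=\int_XK(x,y)f(y)\,d\mu(y).$$
We call $K$ *admissible* of degree $r$ if $\lambda_0=1$ and $K\ge0$ on $X\times X$. Its *error* is
$$\operatorname{err}(K):=\max\{\|\mathbf Kf-f\|_X:\ \deg f\le2,\ \|f\|_X\le1\},$$
where $\|\cdot\|_X$ is the supremum norm. Taking $f\in H_1$ gives $\operatorname{err}(K)\ge1-\lambda_1$. We write $\varepsilon_r(X)$ for the infimum of the error over all measures $\mu$ and all admissible kernels of degree $r$. In particular, the measure may change with $r$.

The method of [19] requires $K(\cdot,y)$ to lie in the preordering of $X$, so its kernels are admissible. It bounds the error of the lower bounds by $\|\mathbf K^{-1}f-f\|_X$. This is at least $\|\mathbf Kf-f\|_X$, since $\mathbf K$ is a contraction. Thus $\varepsilon_r(X)$ limits the rate that the method can certify, already for quadratic objectives.

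### 1.2. Related work

**Convergence rates.** The method of [19] extends that of Fang and Fawzi [7] for the sphere. On the hypercube [15] and on other products [16], the rate $O(1/r^2)$ was obtained with product kernels, whose multipliers are not functions of the total degree. A rate in $O(1/r^4)$ for the lower bounds under a constraint qualification was recently announced in [3]. Our results concern the kernel method and do not give lower bounds for the hierarchies themselves.

**Orthogonal expansions.** Admissible kernels are the positive summation methods for orthogonal expansions by total degree. They are usually constructed from addition formulas, for which new cases are still being found [21]. Berens and Xu [2] show that the Cesàro means of order $2n-1$ are positive for the product Chebyshev measure on $[-1,1]^n$. This gives
$$\varepsilon_r([-1,1]^n)=O(1/r).\tag{1}$$
We know of no earlier lower bound that exceeds order $1/r^2$ and holds for all measures on a body.

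The translation-invariant analogue of our question is Schoenberg's problem on positive definite functions of a norm. There, Koldobsky [12] shows that a nonconstant continuous solution forces the norm to embed in $L_0$. Theorem 3 is modeled on that result.

**Inscribed ellipses.** By an *ellipse* we mean a curve $\gamma(\theta)=c+a\cos\theta+b\sin\theta$, possibly degenerate. For $x\in\operatorname{int}X$ and $\xi\in\mathbb R^n$, put
$$\|\xi\|_x:=\max\{\xi\cdot\gamma'(0):\ \gamma\text{ is an ellipse in }X,\ \gamma(0)=x\}.\tag{2}$$
This comes from Sarantopoulos' inscribed ellipse method. Burns, Levenberg, Ma'u and Révész [5] prove that (2) is a continuous family of norms, dual to the Baran metric of pluripotential theory. Piazzon [17] conjectures a link between orthogonal polynomials and bodies for which this metric is Riemannian.

### 1.3. Our contributions

We call $X$ a *Jordan body* if it is affinely equivalent to the set of squares of trace one in a Euclidean Jordan algebra. These are the bases of symmetric cones. Examples are simplices, balls, and the positive semidefinite matrices of trace one.

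**Theorem 1.** *Let $X$ be a convex body.*

1. *If $X$ is a Jordan body, then $\varepsilon_r(X)=\Theta(1/r^2)$, and the Lebesgue measure attains this order.*
2. *Otherwise, there is a $\delta=\delta(X)>0$ such that $\varepsilon_r(X)\ge\delta\,r^{-2+\delta}$ for all $r\ge1$.*

For polytopes, a full power of $r$ is lost. We say that $\mu$ has *positive density* if the Lebesgue measure on $X$ is absolutely continuous with respect to $\mu$. No smoothness is required, and $\mu$ may have a singular part.

**Theorem 2.** *Let $K$ be an admissible kernel of degree $r$ for $(X,\mu)$.*

1. *If $X$ is a product of two convex bodies of positive dimension, then $1-\lambda_1\ge1/(8r)$. In particular, $\varepsilon_r([-1,1]^n)=\Theta(1/r)$ for $n\ge2$.*
2. *If $X$ is a polytope other than a simplex and $\mu$ has positive density, then $1-\lambda_1\ge c/r$, with $c=c(X,\mu)>0$.*

Finally, the method may fail to converge. Following [10], a norm on $\mathbb R^n$ *embeds in $L_0$* if there are a probability measure $\sigma$ on $S^{n-1}$ and a constant $b$ such that
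$$\log\|\xi\|=\int\log|\xi\cdot\omega|\,d\sigma(\omega)+b\qquad(\xi\ne0).\tag{3}$$

**Theorem 3.** *Let $\mu$ have positive density on $X$. If there are admissible kernels with $\lambda_1$ arbitrarily close to $1$, then $\|\cdot\|_x$ embeds in $L_0$ for every $x\in\operatorname{int}X$.*

*In particular, let $X$ be the unit ball of $\ell_p^n$, with $1\le p<2$ and $n\ge4$. Then all admissible kernels, of any degree, satisfy $1-\lambda_1\ge c(X,\mu)>0$.*

Theorems 2 and 3 bound $1-\lambda_1$, so they apply to each nonconstant linear objective separately. The three families of regular polytopes show three different behaviours; see Table 1.

| $X$ | best error | measures | reference |
|---|---|---|---|
| ball, simplex | $O(1/r^2)$ | Chebyshev-type | [19] |
| Jordan body | $\Theta(1/r^2)$ | all | Theorem 1 |
| any other convex body | $\Omega(1/r^{2-\delta})$ | all | Theorem 1 |
| hypercube, $n\ge2$ | $\Theta(1/r)$ | all | Theorem 2 and [2] |
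| polytope, not a simplex | $\Omega(1/r)$ | fixed, positive density | Theorem 2 |
| cross-polytope, $n\ge4$ | $\Omega(1)$ | fixed, positive density | Theorem 3 |

*Table 1. The smallest error of an admissible kernel of degree $r$.*

### 1.4. Outline of the proof technique

We regard $K(x,dy):=K(x,y)\,d\mu(y)$ as a random jump from $x$ to $y$. Let $x=\gamma(\theta)$ run along a maximal inscribed ellipse. The hyperplanes touching the ellipse determine a covector $\xi_\theta$ with $\|\xi_\theta\|_x=1$, and we record the jump through the number $\xi_\theta\cdot(y-x)$.

Our main tool is Lemma 7. For suitable holomorphic $f$, the expectation of $f(\mathrm i\,\xi_\theta\cdot(y-x))$ extends holomorphically from the circle $e^{\mathrm i\theta}$ to the unit disc. Its value at the origin depends only on $f$ and the $\lambda_k$, and not on the ellipse, the body or the measure.

A holomorphic function that is almost real is almost constant. For $f(z)\approx-z^{2-\delta}$ the expectation is automatically almost real, and we deduce that a small error makes $\|\cdot\|_x$ Euclidean. For $f(z)=\log z$ it becomes real in the limit because $K$ is symmetric, and we deduce (3). On products and polytopes, one ellipse carries several covectors, and comparing them gives the bound $1/r$.

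**Organization.** Section 2 treats maximal ellipses, and Section 3 proves the mean value formula. Section 4 contains the results for arbitrary measures, and Section 5 those for measures with positive density. Appendix A proves two auxiliary facts on Jordan bodies, which are used only in Theorem 1.

## 2. Preliminaries

### 2.1. Notations

Let $A=\mathbb R[x]_1$, let $\mathbf 1\in A$ be the constant function, and let $A_+$ be the cone of affine functions that are nonnegative on $X$. We embed $X$ in the dual space $A^*$ by evaluation, and write $u(x)$ for the pairing. The cones $\mathcal C=\mathbb R_+X$ and $A_+$ are dual to each other. A *partition* is a finite family $\ell_i\in A_+$ with $\sum_i\ell_i=\mathbf 1$. Zero terms are ignored.

The circle carries the measure $d\theta/2\pi$, and $\mathcal H^2$ is the Hardy space of the unit disc. Constants $c,C>0$ depend only on $X$ unless stated otherwise.

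### 2.2. Admissible kernels

Let $K$ be admissible with error $\varepsilon$, and put $\lambda_k=0$ for $k>r$. Then $K(x,dy)$ is a probability measure for each $x\in X$, so $|\lambda_k|\le1$. Moreover,
$$\deg(\mathbf Kp-\lambda_kp)<k\qquad(p\in\mathbb R[x]_k).\tag{4}$$
By the definition of the error,
$$\Big|\int(y-x)\,K(x,dy)\Big|+\int|y-x|^2K(x,dy)\le C\varepsilon\qquad(x\in X).\tag{5}$$
If $p\in H_k$ and $\|p\|_X=1$, Markov's inequality on convex bodies [20] bounds the first and second derivatives of $p$ by $Ck^4$. Taylor's formula and (5) then give
$$|1-\lambda_k|=\|\mathbf Kp-p\|_X\le Ck^4\varepsilon.\tag{6}$$

### 2.3. Extremals

An *extremal* consists of an ellipse $\gamma$ in $X$, a partition $(\ell_i)$, and angles $\theta_i$ with $\ell_i(\gamma(\theta_i))=0$. We attach to it
$$\varphi_\theta:=\sum_i\cot\Big(\frac{\theta-\theta_i}2\Big)\ell_i\in A,\qquad\xi_\theta:=\nabla\varphi_\theta.$$

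Extremals arise from a pair of dual programs. For $x\in\operatorname{int}\mathcal C$ and $u\in A$, let
$$Q_x(u):=\min\Big\{\sum_it_i^2\ell_i(x):\ (\ell_i)\text{ is a partition},\ t_i\in\mathbb R,\ \sum_it_i\ell_i=u\Big\}.\tag{7}$$
For density matrices, this is a form of the optimization over measurements in quantum estimation [4].

**Lemma 4.** *The minimum in (7) is attained with at most $2n+2$ terms, and*
$$Q_x(u)=\max\{2u(v)-\mathbf 1(w):\ Y(s):=x+2sv+s^2w\in\mathcal C\text{ for all }s\in\mathbb R\}.\tag{8}$$
*The optimal $(v,w)$ are locally bounded in $(x,u)$. Feasible solutions of (7) and (8) are both optimal if and only if*
$$\ell_i(Y(s))=(1+st_i)^2\,\ell_i(x)\qquad\text{for all }i\text{ and }s.\tag{9}$$

*Proof.* Feasibility in (8) means that $t^2x-2tv+w\in\mathcal C$ for all $t$. The difference of the two objectives is
$$\sum_i\ell_i(t_i^2x-2t_iv+w)\ge0.$$
It vanishes exactly when each nonnegative quadratic $\ell_i(t^2x-2tv+w)$ has a double root at $t_i$. This is (9).

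For feasible $(v,w)$ we have $w\in\mathcal C$, and $\ell(v)^2\le\ell(x)\ell(w)$ for all $\ell\in A_+$. Hence the feasible points with nonnegative objective form a compact set, which is locally bounded in $(x,u)$. So the maximum is attained.

The constraints can be written as $\ell(a^2x-2abv+b^2w)\ge0$, indexed by the compact set of $\ell\in A_+$ with $\ell(x)=1$ and $a^2+b^2=1$. They hold strictly at $(v,w)=(0,x)$, and an active constraint has $b\neq0$. The Karush–Kuhn–Tucker theorem gives at most $2n+2$ active constraints such that, after scaling, $\sum\ell_i=\mathbf 1$ and $\sum t_i\ell_i=u$, where $t_i=a_i/b_i$. For this family the difference above is zero. ∎

**Lemma 5.** *Let $x\in\operatorname{int}X$.*

1. *We have $Q_x(u)=\|\nabla u\|_x^2+u(x)^2$.*
2. *If $\|\xi\|_x=1$, there is an extremal with at most $2n+2$ terms such that $(\gamma(0),\xi_0)=(x,\xi)$.*
3. *If an extremal has $\gamma(\theta)=x$, then $\|\xi_\theta\|_x=1$. If moreover $\mathfrak h(x,\xi):=\|\xi\|_x$ is differentiable at $(x,\xi_\theta)$, then $\gamma'(\theta)=\partial_\xi\mathfrak h$ and $\frac{d}{d\theta}\xi_\theta=-\partial_x\mathfrak h$.*

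*Proof.* Ellipses in $X$ with $\gamma(0)=x$ correspond to feasible points of (8) with $\mathbf 1(v)=0$ and $\mathbf 1(w)=1$, through
$$\gamma(\theta)=x\cos^2\tfrac\theta2+v\sin\theta+w\sin^2\tfrac\theta2.\tag{10}$$
With $t_i=-\cot(\theta_i/2)$, condition (9) says precisely that $\ell_i(\gamma(\theta_i))=0$, and then $u=\varphi_0$.

Suppose that $u(x)=0$ and $Q_x(u)=1$. By (9), optimal solutions have $\mathbf 1(v)=0$ and $\mathbf 1(w)=u(v)=1$, so they define an extremal. By (8), every ellipse (10) in $X$ has $u(v)\le1$. Hence $\|\nabla u\|_x=1$. Shifting and scaling the $t_i$ gives the first two claims.

For the third, we may take $\theta=0$. By (9), $u=\varphi_0$ satisfies $u(x)=0$ and $Q_x(u)=1$, so $\|\xi_0\|_x=1$. We have
$$\|\eta\|_x\ge\eta\cdot\gamma'(0),\qquad\|\xi_0\|_{x'}^2\le\sum_it_i^2\ell_i(x'),$$
with equality at $\eta=\xi_0$ and at $x'=x$. This determines both partial derivatives of $\mathfrak h$. It remains to note that $\frac d{d\theta}\varphi_\theta=-\frac12\sum_i(1+t_i^2)\ell_i$ at $\theta=0$. ∎

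### 2.4. A random extremal

By [5, Theorems 1.1 and 4.1], every convex body satisfies
$$\operatorname{vol}\{(x,\xi)\in\operatorname{int}X\times\mathbb R^n:\ \|\xi\|_x\le1\}=(2\pi)^n/n!.\tag{11}$$
Let $\mathcal L$ be the law of $(x,\xi/\|\xi\|_x)$ when $(x,\xi)$ is uniform in this set. The next lemma is a version of Liouville's theorem for the possibly nonsmooth Hamiltonian $\mathfrak h$.

**Lemma 6.** *There is a random extremal such that, for an independent uniform angle $\theta$, the pair $(\gamma(\theta),\xi_\theta)$ has law $\mathcal L$.*

*Proof.* First let $X$ be a polytope. Then $\mathfrak h$ is semialgebraic, and we may choose the data $(v,w,\ell_i,t_i)$ of an extremal through $(x,\xi/\|\xi\|_x)$ semialgebraically. All these functions are smooth on an open set $U$ of full measure in $\operatorname{int}X\times\mathbb R^n$. On $U$, put
$$\Phi_\theta(x,\xi)=(\gamma(\theta),\|\xi\|_x\,\xi_\theta).$$
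For small $\theta$ this is the Hamiltonian flow of $\mathfrak h$, by Lemma 5. It is also a rational function of $e^{\mathrm i\theta}$. Therefore, away from its poles, it is independent of the chosen extremal and has Jacobian determinant $1$.

Each of these ellipses meets $\partial X$ at finitely many angles. So for almost every $\theta$, the map $\Phi_\theta$ sends almost every point of $U$ into $U$, and there $\Phi_{-\theta}\circ\Phi_\theta$ is the identity. Thus $\Phi_\theta$ is injective and volume preserving outside a null set. It maps the set (11), which has finite volume, into itself, so it preserves the uniform measure on that set. It suffices to draw $(\gamma(0),\xi_0)$ from $\mathcal L$.

In general, take polytopes $X_j\supseteq X$ converging to $X$. Comparing $X_j$ with dilates of $X$ about $x$ shows that the norms (2) converge locally uniformly on $\operatorname{int}X$. With (11), this gives $\mathcal L_j\to\mathcal L$ weakly. The data $(\gamma,\ell_i,\theta_i)$ of the random extremals stay in a compact set, so a subsequence converges in law to a random extremal of $X$.

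If $\gamma(\theta)$ stays in a compact subset of $\operatorname{int}X$, then $\theta$ stays away from each $\theta_i$ with $\ell_i\ne0$. Hence $g(\gamma(\theta),\xi_\theta)$ is a continuous function of the data for every $g\in C_c(\operatorname{int}X\times\mathbb R^n)$. Its expectation in the limit is $\int g\,d\mathcal L$. Since $\mathcal L$ has mass one, this identifies the law. ∎

## 3. The kernel along an extremal

### 3.1. A mean value formula

**Lemma 7.** *Let $K$ be admissible of degree $r$, and fix an extremal. Then $\varphi_\theta(y)=\xi_\theta\cdot(y-\gamma(\theta))$.*

*Let $f$ be holomorphic with bounded imaginary part on $\{\operatorname{Re}z>0\}$, and continuous up to $\mathrm i\mathbb R\setminus\{0\}$. Write $f(z)=\sum_kf_k(1-z)^k$ near $z=1$. Then*
$$F(e^{\mathrm i\theta})=\int f(\mathrm i\varphi_\theta(y))\,K(\gamma(\theta),dy)$$
*is the boundary value of a function $F\in\mathcal H^2$, and*
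$$F(0)=\sum_{k=0}^rf_k\lambda_k.$$

*Proof.* Write $\gamma(\theta)=\Gamma(e^{\mathrm i\theta})$ with $\Gamma(\zeta)=c+a\zeta+\bar a/\zeta$, and let $\zeta_i=e^{\mathrm i\theta_i}$. Consider the complex affine function
$$h_\zeta:=\sum_i\frac{\zeta_i+\zeta}{\zeta_i-\zeta}\,\ell_i.$$
It satisfies $h_0=\mathbf 1$ and $h_{e^{\mathrm i\theta}}=\mathrm i\varphi_\theta$. Also $\operatorname{Re}h_\zeta(y)>0$ for $y\in X$ and $|\zeta|<1$.

The trigonometric polynomial $\ell_i(\gamma(\theta))$ is nonnegative and vanishes at $\theta_i$. It thus equals $p_i(1-\cos(\theta-\theta_i))$ for some $p_i\geq0$, that is,
$$\ell_i(\Gamma(\zeta))=-p_i\frac{(\zeta-\zeta_i)^2}{2\zeta\zeta_i}.$$
Since $\sum\ell_i=\mathbf 1$, we have $\sum p_i\zeta_i=0$. Consequently
$$h_\zeta(\Gamma(\zeta))=-\frac12\sum_ip_i\Big(\frac{\zeta_i}\zeta-\frac\zeta{\zeta_i}\Big)=0.\tag{12}$$
On the circle this is the first claim.

For $0<|\zeta|<1$, define the holomorphic function
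$$F(\zeta):=\int_Xf(h_\zeta(y))\,K(\Gamma(\zeta),y)\,d\mu(y).$$
As $\zeta\to0$, the coefficients of $\mathbf 1-h_\zeta$ are $O(\zeta)$, while $K(\Gamma(\zeta),y)=O(\zeta^{-r})$ uniformly in $y$. Expanding $f$ to order $r$ gives
$$F(\zeta)=\sum_{k=0}^rf_k\,\mathbf K\big[(\mathbf 1-h_\zeta)^k\big](\Gamma(\zeta))+O(\zeta).$$
Let $p=(\mathbf 1-h_\zeta)^k$. By (4), $\mathbf Kp-\lambda_kp$ has degree less than $k$. Its coefficients are $O(\zeta^k)$, so its value at $\Gamma(\zeta)$ is $O(\zeta)$. By (12), $p(\Gamma(\zeta))=1$. Thus the singularity of $F$ at $0$ is removable, and $F(0)$ is as claimed.

Finally, the functions $\zeta\mapsto f(h_\zeta(y))$ have uniformly bounded imaginary parts and the same value at $0$. They are therefore bounded in $\mathcal H^2$, uniformly in $y\in X$. For each $y$, the rational function $h_\zeta(y)$ has finitely many zeros and poles, so the boundary value is $f(\mathrm i\varphi_\theta(y))$ almost everywhere. The factor $K(\Gamma(\zeta),y)$ is continuous for $\frac12\le|\zeta|\le1$. Integrating over $y$ shows that $F\in\mathcal H^2$, with the stated boundary values. ∎

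### 3.2. The law of the jump

Draw $\theta$ uniformly, draw $y$ from $K(\gamma(\theta),dy)$, and put $Z:=\varphi_\theta(y)$. Lemma 7 with $f(z)=e^{-\kappa z}$ gives
$$\mathbb E\,e^{-\mathrm i\kappa Z}=1-\Psi(\kappa)\quad(\kappa\ge0),\qquad\Psi(\kappa):=1-e^{-\kappa}\sum_{k=0}^r\lambda_k\frac{\kappa^k}{k!}.\tag{13}$$
So **the law of $Z$ is the same for every extremal**. For $K=1$ it is the Cauchy law, which recovers a classical invariance property [18].

Note that $\Psi(0)=0$ and $\Psi'(0)=1-\lambda_1$. As $|\lambda_k|\le1$, Chebyshev's inequality for a Poisson variable with mean $4r$ gives
$$\Psi(4r)\ge1-\frac{4r}{(3r)^2}\ge\frac12.\tag{14}$$

**Lemma 8.** *Let $\rho(t)=|t|/\sqrt{1+t^2}$. For $1\le\alpha\le2$,*
$$\mathbb E\,\rho(Z)^2\le C\operatorname{err}(K),\qquad\mathbb E\,\rho(Z)^\alpha\ge r^{-\alpha}/128.$$
*In particular, $\varepsilon_r(X)\ge c/r^2$ for every convex body.*

*Proof.* For $f(z)=z/(1+z)$ we have $\operatorname{Re}f(\mathrm it)=\rho(t)^2$. Lemma 7 gives
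$$\mathbb E\rho(Z)^2=\sum_{k\ge0}2^{-k-1}(1-\lambda_k),$$
and we apply (6). For the second bound, combine (14) with the inequality $1-\cos\kappa t\le4\kappa^\alpha\rho(t)^\alpha$, which holds for $\kappa\ge1$. ∎

## 4. Analysis for arbitrary measures

### 4.1. Proof of Theorem 1

**Proposition 9.** *If $\|\cdot\|_x$ is not Euclidean for some $x\in\operatorname{int}X$, then there is a $\delta>0$ with $\varepsilon_r(X)\ge\delta r^{-2+\delta}$ for all $r\geq1$.*

*Proof.* Suppose that no such $\delta$ exists. Then for each $\delta\in(0,1)$ there are a measure, a degree $r$ and an admissible kernel with error $\varepsilon\le\delta r^{-\alpha}$, where $\alpha=2-\delta$. Put
$$m=\mathbb E\rho(Z)^\alpha,\qquad M(x,\xi)=\int\rho(\xi\cdot(y-x))^\alpha\,K(x,dy).$$
Along each extremal, $M(\gamma(\theta),\xi_\theta)$ has mean $m$. Lemma 8 gives $\varepsilon\le128\,\delta m$.

We apply Lemma 7 to $f(z)=-(z/(1+z))^\alpha$. On the imaginary axis,
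$$f(\mathrm it)=\rho(t)^\alpha\exp\big(-\mathrm i\operatorname{sgn}(t)(\delta\pi/2+\alpha\arctan|t|)\big).$$
Since $\arctan|t|\le\frac\pi2\rho(t)$, it follows that
$$|f(\mathrm it)-\rho(t)^\alpha|\le2\delta\rho(t)^\alpha+\pi\rho(t)^2.$$
Hence, along each extremal,
$$\|F-M\|_{L^1}\le2\delta m+C\varepsilon\le C\delta m.$$
As $M$ is real, we get $\|\operatorname{Im}F\|_{L^1}\le C\delta m$, and also $|F(0)-m|\le C\delta m$. By Kolmogorov's weak-type inequality for conjugate functions [22], the set where $|F-F(0)|>t$ has measure at most $C\delta m/t$. Combining these estimates and averaging over the random extremal of Lemma 6 gives
$$\mathcal L\{|M/m-1|>\eta\}\le C\delta/\eta\qquad(\eta>0).\tag{15}$$

Now let
$$N_\delta(x,\xi):=\frac1m\int|\xi\cdot(y-x)|^\alpha K(x,dy).$$
We have $0\le|t|^\alpha-\rho(t)^\alpha\le t^2$, so (5) gives $|N_\delta-M/m|\le C\delta|\xi|^2$. By (15), $N_\delta\to1$ holds $\mathcal L$-almost everywhere along some sequence $\delta\to0$. By homogeneity, $N_\delta(x,\xi)\to\|\xi\|_x^2$ for Lebesgue-almost every $(x,\xi)$.

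For real $a,b$ and $\alpha\le2$, we have $|a+b|^\alpha+|a-b|^\alpha\le2|a|^\alpha+2|b|^\alpha$. Integrating and passing to the limit gives
$$\|\xi+\eta\|_x^2+\|\xi-\eta\|_x^2\le2\|\xi\|_x^2+2\|\eta\|_x^2$$
for almost all $(x,\xi,\eta)$, and hence for all of them by continuity. Applying this to the pair $\xi\pm\eta$ gives the reverse inequality. So every $\|\cdot\|_x$ satisfies the parallelogram law, a contradiction. ∎

*Proof of Theorem 1.* If $X$ is not a Jordan body, some $\|\cdot\|_x$ is not Euclidean by Proposition 13, and Proposition 9 applies. If $X$ is a Jordan body, combine Lemma 8 with Proposition 14. ∎

### 4.2. Proof of Theorem 2 for products

Let $X=X_1\times X_2$. For $j=1,2$, choose an affine function $u_j$ with $u_j(X_j)=[-1,1]$. Parametrize a chord of $X_j$ as $\gamma_j(\theta)=c_j+a_j\cos\theta$, so that $u_j(\gamma_j(\theta))=\cos\theta$.

For every angle $\beta$ and every $p\in[0,1]$, the ellipse $(\gamma_1(\theta),\gamma_2(\theta+\beta))$ forms an extremal with the partition
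$$p\,\frac{1\pm u_1}2,\qquad(1-p)\,\frac{1\pm u_2}2.$$
Draw independent uniform angles $\vartheta_1,\vartheta_2$, and let $y$ be a jump from $(\gamma_1(\vartheta_1),\gamma_2(\vartheta_2))$. Put
$$Z_j=\frac{\cos\vartheta_j-u_j(y)}{\sin\vartheta_j}.$$
Conditionally on $\vartheta_2-\vartheta_1=\beta$, the variable $Z$ of this extremal is $pZ_1+(1-p)Z_2$. So (13) gives $\mathbb E\cos(aZ_1+bZ_2)=1-\Psi(a+b)$ for $a,b\ge0$.

Replacing $\vartheta_2$ by $-\vartheta_2$ fixes the starting point and changes the sign of $Z_2$. Thus $(Z_1,Z_2)$ is $1$-symmetric in the sense of [6], and
$$0\le\mathbb E\,(1-\cos aZ_1)(1-\cos bZ_2)=\Psi(a)+\Psi(b)-\Psi(a+b).$$
Subadditivity gives $\Psi(\kappa)\le\kappa\Psi'(0)=\kappa(1-\lambda_1)$. Now (14) yields $1-\lambda_1\ge1/(8r)$. For the hypercube, (1) is the matching upper bound. ∎

## 5. Analysis for measures with positive density

In this section $\mu$ is fixed and has positive density. We now use the symmetry of $K$.

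### 5.1. The direction of the jump

Let $K_j$ be admissible kernels with $\lambda_1\to1$. For $y$ drawn from $K_j(x,dy)$, let $\sigma_{j,x}$ be the law of $\omega=(y-x)/|y-x|$. It is defined unless $x$ is an atom of $\mu$. After passing to a subsequence, the measures $dx\,\sigma_{j,x}(d\omega)$ on $X\times S^{n-1}$ converge weakly to a measure $dx\,\sigma_x(d\omega)$, where each $\sigma_x$ is a probability measure.

**Proposition 10.** *For almost every $x$, the norm $\|\cdot\|_x$ satisfies (3) with $\sigma=\sigma_x$. In particular, $\sigma_x$ gives no mass to any hyperplane through the origin.*

*Proof.* **Step 1: $\sigma_x$ is even.** The measure $\pi_j=K_j(x,y)\,d\mu(x)d\mu(y)$ is symmetric, with both marginals equal to $\mu$. For $u\in H_1$,
$$\int(u(x)-u(y))^2d\pi_j=2(1-\lambda_1)\int u^2d\mu\to0.$$
So $\int|\varrho(x)-\varrho(y)|\,d\pi_j\to0$ for continuous $\varrho$, and by density for all $\varrho\in L^1(\mu)$. Take $\varrho=dx/d\mu$. For continuous $g$, symmetry gives
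$$\int_{x\ne y}\varrho(x)g(x,\omega)\,d\pi_j=\int_{x\ne y}\varrho(y)g(y,-\omega)\,d\pi_j=\int_{x\ne y}\varrho(x)g(x,-\omega)\,d\pi_j+o(1).$$
Hence $\sigma_x$ is even for almost every $x$.

**Step 2: conjugation.** With the multipliers $\lambda_k$ of $K_j$, define
$$a_j(x,\xi)=\int\log|\xi\cdot(y-x)|\,K_j(x,dy)+\sum_{k\ge1}\frac{\lambda_k}k,\qquad b_j(x,\xi)=\frac\pi2\int\operatorname{sgn}(\xi\cdot\omega)\,d\sigma_{j,x}(\omega).$$
If $g(x,\xi)$ is continuous with compact support, then $\int g(x,\xi)\operatorname{sgn}(\xi\cdot\omega)\,d\xi$ is continuous, and odd in $\omega$. By Step 1, $\iint gb_j\,dx\,d\xi\to0$. The $b_j$ are uniformly bounded and homogeneous of degree zero in $\xi$, so $b_j\to0$ weakly in $L^2(\mathcal L)$.

Apply Lemma 7 to $f(z)=\log z$. Along each extremal, $a_j+\mathrm ib_j$ lies in $\mathcal H^2$ and has mean zero. So $a_j$ is minus the conjugate function of $b_j$. By Lemma 6, composition with $(\gamma(\theta),\xi_\theta)$ embeds $L^2(\mathcal L)$ isometrically in the $L^2$ space of the random extremal and the angle. Conjugation in $\theta$ is a bounded operator on that space. Therefore $a_j\to0$ weakly in $L^2(\mathcal L)$.

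**Step 3: the limit.** We have $a_j(x,\xi)=a_j(x,\xi/\|\xi\|_x)+\log\|\xi\|_x$. So $a_j\to\log\|\xi\|_x$ weakly on compact subsets of $\operatorname{int}X\times(\mathbb R^n\setminus\{0\})$.

Let $g\in C_c(\mathbb R^n\setminus\{0\})$ have integral zero. The function $g^\sharp(\omega)=\int g(\xi)\log|\xi\cdot\omega|\,d\xi$ is continuous. For almost every $x$, the function $\log|y-x|$ is $\mu$-integrable, and then $\int ga_j\,d\xi=\int g^\sharp d\sigma_{j,x}$. Passing to the limit for a countable dense family of $g$, we obtain for almost every $x$ and all such $g$:
$$\int g(\xi)\log\|\xi\|_x\,d\xi=\int g^\sharp\,d\sigma_x.\tag{16}$$

This says that (3) holds for almost every $\xi$. The integral in (3) is upper semicontinuous in $\xi$, so it is finite for every $\xi\ne0$. The average of $\log|\xi'\cdot\omega|$ over $\xi'$ in a small ball around $\xi$ is bounded above, and is at least $\log|\xi\cdot\omega|-C$. Dominated convergence now gives (3) for every $\xi\ne0$. ∎

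### 5.2. Proof of Theorem 3

Relation (16) is preserved under limits of the points $x$ and weak limits of the measures. So it holds at every interior point for some probability measure, and it implies (3) as above.

If $X=-X$, then $\|\xi\|_0=\max_{y\in X}\xi\cdot y$. Indeed, every ellipse in $X$ has
$$\gamma'(0)=\tfrac12\big(\gamma(\tfrac\pi2)-\gamma(-\tfrac\pi2)\big)\in X,$$
and $\gamma(\theta)=y\sin\theta$ realizes any $y\in X$. For the ball of $\ell_p^n$ with $p<2$, this is the $\ell_q$-norm with $2<q\le\infty$.

If a norm embeds in $L_0$, then $\|\cdot\|^{-s}$ is a positive definite distribution for all $0<s<n$ [10]. For these $\ell_q$-norms, that fails when $0<s<n-3$ [11, Chapter 4]. So they do not embed in $L_0$ for $n\ge4$. ∎

### 5.3. Proof of Theorem 2 for polytopes

We first show that two extremals with the same ellipse record nearly the same jump.

**Lemma 11.** *Suppose two extremals share the ellipse $\gamma$. Let $Z_1,Z_2$ be their variables $Z$, formed with the same $\theta$ and $y$. Then*
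$$\mathbb E\Big(\frac{Z_1-Z_2}{1/r+|Z_1|+|Z_2|}\Big)^2\le32\,r(1-\lambda_1).$$

*Proof.* Halving the two partitions and joining them gives a third extremal. By (13), the variables $Z_1$, $Z_2$ and $\bar Z=(Z_1+Z_2)/2$ have the same law.

Let $\tau=1/r$ and $g(t)=|t|-\tau\log(1+|t|/\tau)$. Then $0\le g(t)\le|t|$ and $g''(t)=\tau/(\tau+|t|)^2$. Hence
$$J:=\frac{g(Z_1)+g(Z_2)}2-g(\bar Z)\ge\frac\tau8\Big(\frac{Z_1-Z_2}{\tau+|Z_1|+|Z_2|}\Big)^2.$$
If we replace $g$ by $\min(g,T)$ in the definition of $J$, the result has expectation zero. It equals $J$ when $|Z_1|,|Z_2|\le T$, and it is always at least $-T$. With the standard tail bound for characteristic functions, this gives
$$\mathbb E\big[J;\ |Z_1|,|Z_2|\le T\big]\le2T\,\mathbb P(|Z_1|>T)\le2T^2\int_0^{2/T}\Psi(\kappa)\,d\kappa.$$
As $T\to\infty$, the right-hand side tends to $4(1-\lambda_1)$. ∎

**Lemma 12.** *Let $X$ be a polytope other than a simplex, and let $x\in\operatorname{int}X$. There are two extremals with the same ellipse, with $\gamma(0)=x$, and with different $\xi_0$. Their partitions consist of multiples of the facet functions.*

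*Proof.* Let $\ell_F\in A_+$ define the facets $F$. Consider the polytope $P=\{c\ge0:\sum_Fc_F\ell_F=\mathbf 1\}$ and the quadratic forms
$$q_c(v)=\sum_Fc_F\frac{\ell_F(v)^2}{\ell_F(x)}\qquad(v\in A^*,\ c\in P).$$
Some $c\in P$ is strictly positive, and its form is positive definite.

We claim that no vertex $c$ satisfies $q_c\ge q_{c'}$ for all $c'\in P$. Otherwise $q_c$ is positive definite, so the nonzero $c_F\ell_F$ span $A$. They are independent because $c$ is a vertex. Thus they are the barycentric coordinates $y_0,\dots,y_n$ of a simplex that strictly contains $X$. Some facet function $\ell=\sum a_iy_i$ therefore has a negative coefficient, say $a_0$. Scale it so that $\max a_i=1$. The identity $\mathbf 1=\ell+\sum(1-a_i)y_i$ defines $c'\in P$ with
$$q_{c'}(v)-q_c(v)=\frac{\ell(v)^2}{\ell(x)}-\sum_ia_i\frac{y_i(v)^2}{y_i(x)}.$$
This is positive at the vertex of the simplex where $y_0=1$, which proves the claim.

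Among the distinct forms given by vertices of $P$, discard those dominated by another one. The differences of the remaining forms are indefinite, so their kernels have codimension at least two. Suppose that, at every $v$, all maximal forms had the same gradient. Then the closed sets on which the individual forms are maximal would meet only inside these kernels. The complement of the kernels is connected and dense, so one form would be maximal everywhere. This contradicts the claim.

Hence there are $v$ and two maximizers $c,c'$ with $\nabla q_c(v)\ne\nabla q_{c'}(v)$. Adding a multiple of $x$ to $v$ changes all values, and all gradients, by a common amount. So we may assume that $\mathbf 1(v)=0$ and $q_c(v)=1$.

By linear programming duality, there is a $w$ with $\mathbf 1(w)=1$ and $\ell_F(w)\ge\ell_F(v)^2/\ell_F(x)$ for all $F$, with equality on the supports of $c$ and $c'$. The ellipse (10) then lies in $X$. Both partitions satisfy (9) with $t_F=\ell_F(v)/\ell_F(x)$. Their functions $\varphi_0$ are $\frac12\nabla q_c(v)$ and $\frac12\nabla q_{c'}(v)$, which are different and vanish at $x$. ∎

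*Proof of Theorem 2(2).* Suppose that $K_j$ are admissible of degree $r_j$, with $r_j(1-\lambda_1)\to0$. Pass to a subsequence as in Section 5.1. The constants below may depend on this sequence, but not on $j$.

Choose the data $(v,w,c,c')$ of Lemma 12 semialgebraically in $x$. They are then smooth near some closed ball $B\subseteq\operatorname{int}X$. Write $\gamma_x$ for the ellipse and $D(x,\theta)$ for the difference of the two covectors. Take $B$ and $\theta_0>0$ so small that, for $0\le\theta\le\theta_0$:

- $x\mapsto\gamma_x(\theta)$ maps $B$ diffeomorphically into a fixed compact set $B'\subseteq\operatorname{int}X$, with Jacobian at least $1/2$;
- both covectors are continuous and bounded, and $D\ne0$.

Draw $(x,\theta)$ uniformly from $B\times[0,\theta_0]$. Put $x'=\gamma_x(\theta)$, and let $y$ be a jump from $x'$ under $K_j$, with direction $\omega$.

The law of $(x,\theta,\omega)$ converges weakly to the law in which $\omega$ is drawn from $\sigma_{x'}$. By Proposition 10, the limit gives no mass to the closed set $\{D\cdot\omega=0\}$. So for small $\eta>0$ and large $j$,
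$$\mathbb P(|D\cdot\omega|\le\eta)\le1/4.$$

The interior Nikolskii inequality states that $\max_{B'}|p|\le Cr^n\int_X|p|\,dx$ for $\deg p\le r$. We apply it to $K_j(\cdot,y)$ and obtain
$$\mathbb P(|y-x'|\le\eta/r_j)\le C(\eta/r_j)^n\int\max_{B'}K_j(\cdot,y)\,d\mu(y)\le C\eta^n.$$
This is also at most $1/4$ if $\eta$ is small.

With probability at least $1/2$, we therefore have $|Z_1-Z_2|\ge\eta|y-x'|$ and $1/r_j+|Z_1|+|Z_2|\le(C+1/\eta)|y-x'|$. Averaging Lemma 11 over $x\in B$ bounds $r_j(1-\lambda_1)$ from below by a positive constant. This is a contradiction. ∎

## 6. Concluding remarks

**Summary.** The rate in [19] reflects the geometry of the ball and the simplex. Outside the Jordan bodies, no measure and no closed form can reproduce it. In particular, the multipliers in [15, 16] cannot be replaced by functions of the total degree when the factors are convex bodies. On general Jordan bodies we have proved only that good nonnegative kernels exist, and have not addressed their membership in a preordering.

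**Varying measures.** Theorem 2(2) and Theorem 3 concern a fixed measure. We do not know whether their constants can be made independent of $\mu$, as they are in Theorem 1 and Theorem 2(1).

**Other exponents.** We have found the exponents $2$, $1$ and $0$. We do not know whether others occur. The analogy with Schoenberg's problem suggests comparing the exponent with the largest $\alpha\le2$ for which all norms $\|\cdot\|_x$ embed in $L_\alpha$.

## Appendix A. Jordan bodies

We prove here the two auxiliary facts used in Theorem 1. Our reference for Jordan algebras is [8]. For a characterization of Jordan state spaces by symmetry and spectrality, see [1].

**Proposition 13.** *If $\|\cdot\|_x$ is Euclidean for every $x\in\operatorname{int}X$, then $X$ is a Jordan body.*

*Proof.* By Lemma 5 and homogeneity, $Q_x$ is a positive definite quadratic form for every $x\in\operatorname{int}\mathcal C$. We write $Q_x(\cdot,\cdot)$ for its bilinear form. Given $u$, let $(t_i,\ell_i)$ and $Y$ be optimal in Lemma 4.

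**Step 1: a product on $A$.** By (8), $v=Q_x(u,\cdot)$. For small $s$, the curve $Y(s+\cdot)$ satisfies (9) with the numbers $t_i/(1+st_i)$. Hence
$$Y'(s)=2Q_{Y(s)}(u_s,\cdot),\qquad u_s:=\sum_i\frac{t_i}{1+st_i}\,\ell_i.\tag{17}$$
So $Y$ determines $u_s$. In particular, $\sum t_i^2\ell_i=-\frac d{ds}u_s|_{s=0}$ is the same for all optimal families.

The optimal $t_i$ are locally bounded in $x$, by (9) and because $Y(s)\in\operatorname{int}\mathcal C$ for small $s$. Locally, $x\mapsto Q_x(u)$ is thus the minimum of a compact family of linear functions, with a unique minimizer. It is therefore differentiable.

Let $u\circ u'\in A$ be the derivative of $Q_x(u,u')$ with respect to $x$. This product depends on $x$. It is commutative with unit $\mathbf 1$, and $u^2:=u\circ u=\sum t_i^2\ell_i$.

**Step 2: an inequality.** Write $\langle\cdot,\cdot\rangle=Q_x$. Differentiating (17) at $s=0$ gives
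$$u'(w)=2\langle u,u\circ u'\rangle-\langle u^2,u'\rangle\qquad(u'\in A).\tag{18}$$
By (7) and (9), $\langle u^2,u^2\rangle\le\sum t_i^4\ell_i(x)=u^2(w)$. Inserting (18), we get
$$\langle u,u\circ u^2\rangle-\langle u^2,u^2\rangle\ge0.\tag{19}$$

**Step 3: choosing $x$.** The forms $Q_x$ are bounded for $x\in\operatorname{int}X$, and $Q_x(\ell)\le\ell(x)$ if $0\le\ell\le1$ on $X$. So $\det Q_x$ tends to zero at $\partial X$. Fix $x\in\operatorname{int}X$ where it is maximal. For an orthonormal basis $(e_a)$ of $A$, the first-order condition says that $\sum_ae_a^2$ is constant. Evaluating at $x$ gives $\sum_ae_a^2=(n+1)\mathbf 1$.

Let $T_{abc}=\langle e_a\circ e_b,e_c\rangle$, and average (19) over a standard Gaussian $u$. By Wick's formula, the two terms have expectations
$$(n+1)^2+2\sum T_{abc}T_{acb}\qquad\text{and}\qquad(n+1)^2+2\sum T_{abc}^2.$$
Hence $\sum(T_{abc}-T_{acb})^2\le0$. So every multiplication operator $L_u:u'\mapsto u\circ u'$ is self-adjoint.

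**Step 4: the Jordan identity.** Now (18) reads $u'(w)=\langle u,L_{u'}u\rangle$. As $w\in\mathcal C$ and $u$ is arbitrary, $L_\ell\succeq0$ for all $\ell\in A_+$. By (9),
$$\langle u-t_i\mathbf 1,L_{\ell_i}(u-t_i\mathbf 1)\rangle=\ell_i(t_i^2x-2t_iv+w)=0,$$
so $u\circ\ell_i=t_i\ell_i$. Merge terms so that $t_1>t_2>\cdots$. Then
$$\sum_j(t_i-t_j)\langle\ell_i,L_{\ell_j}\ell_i\rangle=0.$$
By induction on $i$, the terms with $j<i$ vanish. The others are nonnegative, so they vanish too. Thus $\ell_i\circ\ell_j=0$ for $i\ne j$, and the $\ell_i$ are orthogonal idempotents. In particular, $u^2\circ u^2=u\circ(u\circ u^2)$.

The rest is classical [9]. Linearizing the last identity gives
$$4L_{u^2}L_u=L_{u\circ u^2}+L_uL_{u^2}+2L_u^3.$$
Its antisymmetric part yields the Jordan identity $[L_u,L_{u^2}]=0$. So $A$ is a Euclidean Jordan algebra.

Its squares lie in $A_+$. Conversely, if $u\in A_+$, the $t_i$ are eigenvalues of $L_u\succeq0$, so $u$ is a square. Thus $A_+$ is the cone of squares. By self-duality, $X$ is its slice $\langle\cdot,\mathbf 1\rangle=1$. Rescaling the simple ideals turns this into the trace-one slice. ∎

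**Proposition 14.** *On a Jordan body with normalized Lebesgue measure $\mu$, there are admissible kernels of degree $r$ with error $O(1/r^2)$.*

*Proof.* We follow the pattern of [7, 19]. Let the algebra have unit $e$, trace form $(\cdot|\cdot)$, open cone $\Omega$ and quadratic representation $P$. Let $S$ be the Shilov boundary of the associated bounded domain, with its invariant probability measure $dz$.

We use the following facts from [8, Chapter XI]. They are stated there for simple algebras and extend to direct sums by taking products. The polynomials decompose into homogeneous subspaces $\mathcal P_{\mathbf m}$. Their reproducing kernels $E_{\mathbf m}$ for the Fischer inner product satisfy
$$\sum_{|\mathbf m|=k}E_{\mathbf m}(x,y)=\frac{(x|y)^k}{k!},\qquad E_{\mathbf m}(P(b)x,y)=E_{\mathbf m}(x,P(b)y)\quad(b\in\Omega).$$
The subspaces are orthogonal in $L^2(S)$. There are constants $d_{\mathbf m}>0$ such that, for $p\in\mathcal P_{\mathbf m}$ and $b\in\Omega$,
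$$\int_S|p|^2dz=\frac{\|p\|^2_{\mathrm{Fischer}}}{d_{\mathbf m}},\qquad\int_\Omega e^{-(y|b)}p(y)\,dy=d_{\mathbf m}\,\phi(b)\,p(b^{-1}),$$
where $\phi(b)=\int_\Omega e^{-(y|b)}dy$.

For $x,y\in\Omega$, let $w=(P(y^{1/2})x)^{1/2}$. Then $E_{\mathbf m}(w,w)=E_{\mathbf m}(w^2,e)=E_{\mathbf m}(x,y)$. Therefore
$$M_k(x,y):=\int_S|(z|w)|^{2k}dz=k!^2\sum_{|\mathbf m|=k}\frac{E_{\mathbf m}(x,y)}{d_{\mathbf m}}$$
is a symmetric polynomial kernel of degree $k$ in each variable, and
$$\int_\Omega e^{-(y|b)}M_k(x,y)\,dy=k!\,\phi(b)\,(x|b^{-1})^k.$$
Put $b=e-su$, differentiate $j$ times at $s=0$, and integrate out $\operatorname{tr}y$. For $x\in X$, this gives
$$\int_XM_k(x,y)(y|u)^jd\mu(y)=c_{kj}(x|u)^j+(\text{lower degree}),\qquad c_{kj}=\frac{n!\,k!^2}{(k-j)!\,(n+k+j)!},$$
with $c_{kj}=0$ for $j>k$. By self-adjointness, $M_k=\sum_jc_{kj}\mathrm C^{(j)}$ on $X\times X$.

Let $R_j$ be the Jacobi polynomials for $d\nu=n(1-t)^{n-1}dt$ on $[0,1]$, normalized by $R_j(1)=1$. Rodrigues' formula gives $c_{kj}=\int t^kR_j\,d\nu$. So for a square $q$ of degree at most $r$ with $\int q\,d\nu=1$, the kernel
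$$K(x,y)=\int_Sq\big(|(z|w)|^2\big)\,dz$$
is admissible, with $\lambda_j=\int qR_j\,d\nu$. It follows that
$$\operatorname{err}(K)\le C\big(|1-\lambda_1|+|1-\lambda_2|\big)\le C\int(1-t)\,q\,d\nu.$$
The least value of the last integral is one minus the largest zero of $R_{\lfloor r/2\rfloor+1}$, which is $O(1/r^2)$. ∎
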